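# Generic Nonexistence of Monotone No-Overbidding Equilibrium in Auctions of Three or More Units with Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider at least two bidders, at least three identical units, and strictly increasing concave utilities, one of which is strictly concave. Types are independent and have densities, which may differ across bidders. We find a set of such priors, open in the weak topology and dense in total variation, on which the discriminatory auction has no monotone pure-strategy equilibrium and uniform-price auctions have no admissible one. On the same set, monotone equilibrium without overbidding is impossible under every 1-Lipschitz rule that prices each unit between the highest losing bid and the bid that wins it. Earlier theorems produced particular priors and, for discriminatory pricing, a supply that depends on the utilities. An example under uniform pricing shows that total variation cannot in general be replaced by the $L^2$ distance.

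## 1. Introduction

Sellers of government debt and other standardized goods commonly ask each buyer for a schedule of bids and accept the highest ones. Winners may pay a common price, their own bids, or something in between. In the Spanish format, for example, each unit costs the smaller of its bid and the average winning bid (Abbink, Brandts, and Pezanis-Christou, 2006). Equilibria of these auctions can rarely be computed, so much of the theory relies on monotonicity: a bidder whose marginal values all rise does not lower any bid.

With independent private values and risk-neutral bidders, monotone equilibria exist in many multiunit models (Reny, 1999; McAdams, 2003, 2006; Jackson and Swinkels, 2005). Risk aversion can destroy them. McAdams (2007) gives a uniform-price counterexample. He, Sun, and Xu (2026), henceforth HSX, give counterexamples for every profile of strictly increasing concave utilities of which one is strictly concave. Their Theorem 1 provides, for each supply $m\ge3$, a prior with no admissible monotone equilibrium under uniform pricing. Their Theorem 2 provides some supply and some prior with no monotone equilibrium under discriminatory pricing.

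These theorems leave two questions. First, their priors put nearly all probability on a few small regions. Are such priors exceptional, so that monotone equilibria still exist for most priors? Second, the supply in the discriminatory theorem depends on the utilities. For constant absolute risk aversion (CARA) with coefficient $r$, the general construction uses at least $10^{12}/r^2$ units, although HSX also give a three-unit example for $r=10$. Does nonexistence arise at every supply $m\ge3$, however mild the risk aversion?

We answer both questions. Fix any $n\ge2$, any $m\ge3$, and any utilities covered by HSX. Among all profiles of independent type densities, there is a weakly open set, dense in total variation, on which:

- no uniform-price auction has an admissible monotone equilibrium;
- the discriminatory auction has no monotone equilibrium;
- no *standard* pricing rule has a monotone equilibrium without overbidding.

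A rule is standard if the price of each unit is 1-Lipschitz in the bids and lies between the highest losing bid and the bid that wins the unit. The priors that do admit these equilibria are therefore nowhere dense. The results also exclude sufficiently accurate approximate equilibria, and they use the monotonicity of only one bid of one bidder.

The underlying incentive reversal is the one identified by HSX. Bidder 1 sometimes meets a strong rival, who leaves her one unit, and sometimes a weak rival, who contests only her last unit. A higher last bid helps against the weak rival but raises her payment against the strong one. Higher values for the middle units make her richer only against the weak rival. Under risk aversion, this reduces the benefit of the last bid relative to its cost.

The new task is to make this reversal decisive after a small change to an arbitrary prior, and under all standard rules at once. We add a few rare types, and we place the contest for the last unit at values far below those of the original types. Two of the added types, one with flat demand and one with unit demand, create a floor on bids. The strong rival and the original types of bidder 1's rivals must all bid above this floor, which separates them from the contest. Within the contest, we test bidder 1's incentives with flat bids. All standard rules charge the same for a flat bid that wins some but not all units, so one calculation covers every rule. Optimality and monotonicity then force a low and a high type of bidder 1 to submit nearly the same last bid. The weak rival must outbid it almost always, and the low type would then rather outbid the weak rival.

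Our conclusions concern the coordinatewise order on types. They are consistent with the existence results of Reny (2011), which use a different order, and with their refinement by He, Sun, and Xu (2025). Topological smallness has been used to assess other assumptions in auction theory. In particular, de Castro (2007) shows that affiliated distributions form a small set. Here types remain independent throughout.

Section 2 describes the model. Section 3 treats uniform and hybrid pricing, Section 4 treats discriminatory pricing, and Section 5 concludes. The main proofs are in Appendix A. Appendix B covers finite bid grids.

## 2. The model

We use the model of HSX with larger classes of pricing rules and utilities. There are $n\ge2$ bidders and $m\ge3$ units. Bidder $i$'s type is her vector of marginal values, an element of
$$T_m=\{t\in[0,1]^m:t_1\ge\dots\ge t_m\}.$$
Types are independent. A *prior* is the profile $\mu=(\mu_1,\dots,\mu_n)$ of their distributions, and $\mathcal P$ is the set of priors in which each $\mu_i$ has a Lebesgue density.

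We use two topologies on $\mathcal P$. One is weak convergence of every $\mu_i$. The other, which is finer, comes from the total variation distance $\max_i\sup_E|\mu_i(E)-\mu_i'(E)|$, or equivalently the $L^1$ distance between densities. A set that is weakly open and dense in total variation is open and dense in both topologies.

Each bidder chooses a vector in $B_m=\{b\in\mathbb R_+^m:b_1\ge\dots\ge b_m\}$. The $nm$ bids are ranked from highest to lowest. Ties between bidders follow an independent, uniformly random priority order, and ties within a vector favor earlier units. The first $m$ bids win. Write $Q_i$ for bidder $i$'s quantity and $b_{(k)}$ for the $k$th highest bid. Then
$$\text{a bidder's $k$th bid wins if and only if at most $m-k$ rival bids precede it.}\tag{2.1}$$
In particular, whether a bid wins does not depend on the bidder's other bids.

A *pricing rule* specifies the price $p_{ik}(b)$ that bidder $i$ pays for her $k$th unit if she wins it at the bid profile $b$. The rule is **standard** if, for all $i$ and $k$,
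$$b_{(m+1)}\le p_{ik}(b)\le b_{ik}\ \text{ whenever }b_{ik}\ge b_{(m)},\qquad |p_{ik}(b)-p_{ik}(b')|\le\|b-b'\|_\infty .\tag{2.2}$$
The following rules and their convex combinations are standard.

- *Uniform pricing:* $p_{ik}=(1-\alpha)b_{(m)}+\alpha b_{(m+1)}$, where $\alpha\in[0,1]$.
- *Discriminatory pricing:* $p_{ik}=b_{ik}$.
- *Spanish pricing:* $p_{ik}=\min\{b_{ik},\frac1m\sum_{l\le m}b_{(l)}\}$.

Bidder $i$ maximizes the expectation of $u_i(S_i)$, where $S_i=\sum_{k\le Q_i}(t_{ik}-p_{ik}(b))$ is her surplus. We assume:

**(U1)** Each $u_i:\mathbb R\to\mathbb R$ is strictly increasing, with difference quotients bounded above and away from zero on every bounded interval.

**(U2)** There is no $\lambda>0$ such that $u_1$ is convex on $(0,\lambda)$.

Both conditions hold under the assumption of HSX that all utilities are strictly increasing and concave on $\mathbb R$, with $u_1$ strictly concave. They also allow bidder 1's rivals to be risk loving.

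An *equilibrium* is a profile of measurable strategies $\sigma_i:T_m\to B_m$ that are interim optimal at almost every type. It is *monotone* if each $\sigma_i$ is nondecreasing in the coordinatewise order on a set of probability one. We say that *bidder 1's last bid is monotone* if $\sigma_{1m}$ has this property. An equilibrium has *no overbidding* if $\sigma_i(t_i)\le t_i$ almost surely. It is *admissible* if almost no type submits a bid that is weakly dominated by a lottery over bids.

Let $\eta>0$. A profile is an *$\eta$-equilibrium* if each bidder has a set of types, of probability at least $1-\eta$, at which no deviation raises interim expected utility by more than $\eta$. A profile *overbids by at most $\eta$* if, for each $i$, the inequalities $\sigma_{ik}(t_i)\le t_{ik}+\eta$ hold for all $k$ with probability at least $1-\eta$.

## 3. Uniform-price and hybrid auctions

The first theorem covers all standard rules with one set of priors.

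**Theorem 1 (Generic nonexistence under standard pricing).** *Fix $n\ge2$, $m\ge3$, and utilities satisfying (U1) and (U2). There is a set $\mathcal N\subset\mathcal P$, weakly open and dense in total variation, with the following property. For each $\mu\in\mathcal N$ there is $\eta>0$ such that no standard rule has an $\eta$-equilibrium that overbids by at most $\eta$ and in which bidder 1's last bid is monotone.*

*In particular, for $\mu\in\mathcal N$, no standard rule has a monotone equilibrium without overbidding.*

Under uniform pricing, admissibility rules out overbidding. The next lemma collects the facts we need from HSX (Lemmas 1 and 2 and Appendix B.1). Appendix A includes the short proof.

**Lemma 1.** *Under uniform or discriminatory pricing, fix a type $t$, the rival bids, and the priority order. Replacing each $b_k$ by $\min\{b_k,t_k\}$ gives a surplus that is nonnegative and at least the original surplus. Under discriminatory pricing, the gain is the sum of $(b_k-t_k)^+$ over the units originally won. Under uniform pricing, every admissible bid satisfies $b\le t$.*

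**Corollary 1.** *For $\mu\in\mathcal N$ and every $\alpha\in[0,1]$, the uniform-price auction has no admissible monotone equilibrium.*

**Remark 1.** Strictly positive polynomial densities on $T_m$ are dense in total variation, and $\mathcal N$ is open in that topology. Hence every prior in $\mathcal P$ is a total variation limit of priors in $\mathcal N$ with such densities. These densities are bounded above and away from zero, so Corollary 1 implies the admissible-equilibrium conclusions of Theorem 1 and Remark 1 of HSX.

The following example shows that Theorem 1 cannot be extended to all priors, and that the choice of topology matters. It uses a zero-price equilibrium of the kind familiar from work on demand reduction (Engelbrecht-Wiggans and Kahn, 1998; Ausubel et al., 2014).

**Example 1.** Let $n=m$, let the price be the highest losing bid, and let all utilities be strictly increasing and concave. Put $\tau=1-1/(2m)$. Suppose that every density $f_i$ satisfies
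$$\big\|f_i\,\mathbf 1_{\{t_1\le\tau\}}\big\|_{L^{m/(m-1)}}<\frac1{2m^2}.\tag{3.1}$$
Some strictly positive continuous densities satisfy (3.1), and the condition survives small perturbations in $L^2$ or in the supremum norm.

**Proposition 1.** *In Example 1, the strategies $\sigma_i(t)=(t_1,0,\dots,0)$ form an admissible monotone equilibrium.*

*Proof.* Take a type with $0<t_1<1$. Her prescribed bid almost surely wins one unit at price zero. Let $Y$ be the lowest first value among her $m-1$ rivals. The types with first value at most $s$ have volume at most $s^m$. Thus Hölder's inequality and (3.1) give $\mathbb P(Y\le s)\le s/(2m)$ for $s\le\tau$.

A deviation with $b_2=0$ almost surely wins at most one unit and cannot gain. Suppose $b_2>0$, and put $s=\min\{b_2,\tau\}$. The deviation wins at least one unit, and its surplus never exceeds $t_1+m-1$. Consider the event $Y>s$. If she wins one unit, she pays at least $b_2\ge s$. If she wins $q\ge2$ units, some rival's first bid loses, so both $b_2$ and the price are at least $Y$. Then $s=\tau$, and her surplus is at most $t_1+q-1-q\tau\le t_1-\frac12$. In both cases her surplus is at most $t_1-s/2$. Her expected surplus is therefore at most
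$$t_1-s/2+m\,\mathbb P(Y\le s)\le t_1 .$$
By Jensen's inequality, the deviation is unprofitable.

For admissibility, let one rival bid $(1,\dots,1,0)$ and the others bid zero. The prescribed bid earns $t_1$, no bid earns more, and every bid with $b_2>0$ earns less. A dominating lottery must therefore use only bids $(b_1,0,\dots,0)$. None of these ever earns more than the prescribed bid. For $b_1>t_1$, this is Lemma 1. For $b_1<t_1$, the lower bid either wins nothing or produces the same quantity and price. ∎

## 4. Discriminatory auctions

For discriminatory pricing, the restriction on overbidding can be removed.

**Theorem 2 (Generic nonexistence under discriminatory pricing).** *Fix $n\ge2$, $m\ge3$, and utilities satisfying (U1) and (U2). The set $\mathcal N$ in Theorem 1 can be chosen so that the following also holds. For each $\mu\in\mathcal N$ there is $\delta>0$ such that the discriminatory auction has no $\delta$-equilibrium in which bidder 1's last bid is monotone. In particular, it has no monotone equilibrium.*

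Together with Remark 1, this extends Theorem 2 of HSX from some supply to every supply $m\ge3$. The proof does not distinguish exponential from other utilities.

**Remark 2.** Neither theorem extends to $m=2$. With two units and CARA bidders, HSX (Proposition 3) show that every profile of independent densities admits a monotone equilibrium without overbidding, under discriminatory pricing and under uniform pricing with $\alpha\in\{0,1\}$.

## 5. Conclusion

With three or more units and one strictly risk-averse bidder, the independent priors that admit a monotone equilibrium without overbidding under some standard rule are nowhere dense. An existence theorem for this setting must therefore impose conditions on priors that arbitrarily small changes in total variation can violate. Proposition 1 gives one such condition.

The results have two limitations. The types that violate monotonicity in our construction are rare, and the tolerances $\eta$ and $\delta$ depend on the prior. We therefore do not show that departures from monotonicity are quantitatively large. Our perturbations also differ across bidders, so the theorems say nothing about genericity within the class of identically distributed types.

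## Appendix A

### A.1. Proof of Theorem 1

*Proof of Lemma 1.* No unit costs more than its bid, so the capped surplus is nonnegative. By (2.1), unchanged bids keep their status, and no losing bid becomes a winner. Under discriminatory pricing, a reduced bid contributes zero surplus whether or not it wins. This gives the stated gain.

Under uniform pricing, the price weakly falls. If unit $k$ is lost, at least $m-k+1$ rival bids are at least $t_k$. At most $m-k$ of them won originally, so the original price was at least $t_k$ and the loss does no harm. If $b_k>t_k$, let one rival bid a number in $(t_k,b_k)$ on every unit and let the others bid zero. Capping then drops a unit bought at a strict loss, so $b$ is weakly dominated. ∎

Positive affine transformations of the utilities change the tolerances only by constant factors. By (U1), we may thus assume that $u_i(0)=0$ and that, for some $\Lambda\ge1$,
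$$\xi'-\xi\le u_i(\xi')-u_i(\xi)\le\Lambda(\xi'-\xi)\qquad(-2m\le\xi\le\xi'\le m).\tag{A.1}$$
Write $u=u_1$.

Let $d(\mu,\mu')$ be the largest Prokhorov distance between $\mu_i$ and $\mu_i'$, computed with the supremum norm on $T_m$. This metric induces the weak topology. We use the coupling theorem of Strassen (1965): if two distributions on $T_m$ are at Prokhorov distance less than $\eta$, they are the marginals of a pair $(t,s)$ with $\mathbb P(\|t-s\|_\infty>\eta)\le\eta$.

**The reference priors.** Fix $\varepsilon\in(0,1/5)$, $v\in(0,1]$, and arbitrary distributions $\nu_1,\dots,\nu_n$ on $\{t\in T_m:t_m\ge v\}$. Put
$$w=\varepsilon^{n-1},\qquad \beta=\frac1{32\Lambda},\qquad \kappa=\frac{\beta w^2}{2nm\Lambda},\qquad A=\kappa v,\qquad a=\kappa A .$$

Convexity is a local property. By (U2), there is therefore $r\in(0,a/4)$ such that $u$ is not convex on $(0.9r,1.1r)$. Since $u$ is Lipschitz there, it is the integral of its derivative. Hence this interval contains differentiability points $W_L<W_H$ with $u'(W_L)>u'(W_H)$. Choose a differentiability point $x\in(0.6r,0.9r)$. For $J\in\{L,H\}$, set
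$$y_J=\frac{W_J-x}{m-2},\qquad \theta_J=\frac{u'(x)}{u'(W_J)}+m-1 .$$
Then $0<y_L<y_H<x<a/4$ and $1<\theta_L<\theta_H$. The number $\theta_J$ will measure the marginal cost of type $J$'s last bid.

Put $\theta=(\theta_L+\theta_H)/2$ and $\Delta=(\theta_H-\theta_L)/2$. Choose $\rho\in(0,1)$ so small that
$$\frac{\Delta-2m\rho}{\theta}\cdot\frac{\Delta}{\theta_H}>\Lambda\Big(\frac{2m\rho}{\Delta}+2\rho\Big).\tag{A.2}$$
All these parameters now stay fixed. For small $z>0$, put
$$c=\rho z/\theta,\qquad \eta=z^2 .$$
The *reference prior* $\mu^z$ has the atoms in Table 1. Each bidder's remaining probability, which is at least $1-4\varepsilon$, is distributed according to $\nu_i$. We label this main component $M$.

**Table 1. Atoms of the reference prior**

| Bidder | Label | Marginal values | Probability |
|---|---|---|---|
| 1 | $F$ (flat demand) | $(A,\dots,A)$ | $\varepsilon$ |
| 1 | $L$ (low) | $(x,y_L,\dots,y_L,z)$ | $\varepsilon\beta$ |
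| 1 | $H$ (high) | $(x+2\eta,y_H,\dots,y_H,z+2\eta)$ | $\varepsilon\beta\rho$ |
| 1 | $Z$ (zero) | $(0,\dots,0)$ | $\varepsilon\beta\rho$ |
| 2 | $D$ (strong) | $(v,\dots,v,0)$ | $\varepsilon$ |
| 2 | $U$ (unit demand) | $(a,0,\dots,0)$ | $\varepsilon$ |
| 2 | $C$ (weak) | $(c,0,\dots,0)$ | $\varepsilon\rho$ |
| 2 | $Z$ | $(0,\dots,0)$ | $\varepsilon\rho$ |
| $i\ge3$ | $Z$ | $(0,\dots,0)$ | $\varepsilon$ |

**Proposition 2.** *For every sufficiently small $z>0$, the following holds with $\eta=z^2$. If $d(\mu,\mu^z)<\eta$, then under $\mu$ no standard rule has an $\eta$-equilibrium that overbids by at most $\eta$ and in which bidder 1's last bid is monotone.*

*Proof.* Suppose that such a prior, rule, and strategy profile exist along a sequence $z\to0$. All $O(\cdot)$ and $o(\cdot)$ terms refer to this limit. They may depend on the fixed parameters, but they are uniform over priors, rules, strategies, types, and the deviations considered.

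**Step 1.** We pass to reference types and derive a basic inequality.

Independently across bidders, couple the type $t_i\sim\mu_i$ with a reference type $s_i\sim\mu_i^z$ as in Strassen's theorem. Write $b_i=\sigma_i(t_i)$. Call the draw $(t_i,s_i)$ *regular* if:

- $\|t_i-s_i\|_\infty\le\eta$;
- $t_i$ lies in the set on which no deviation gains more than $\eta$;
- $b_{ik}\le t_{ik}+\eta$ for all $k$;
- for $i=1$, $t_1$ lies in the set on which the last bid is nondecreasing.

A draw is irregular with probability at most $3\eta$. We say that "$i$ is $J$" if her draw is regular and $s_i$ belongs to component $J$. These events are independent across bidders, and their probabilities are within $3\eta$ of the weights in $\mu^z$. Let $\mathcal Z$ be the event that all bidders $j\ge3$ are $Z$. It is the sure event if $n=2$.

A regular draw satisfies
$$b_{ik}\le s_{ik}+2\eta\quad\text{for all }k.\tag{A.3}$$
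From now on, we compute surplus using $s_i$ in place of $t_i$. Regular bids and all deviations below lie in $[0,2]^m$. By (2.2), the resulting surpluses lie in $[-2m,m]$ whatever the rivals bid. Irregular rivals therefore contribute $O(\eta)$ to expected utility. By (A.1), replacing $t_i$ with $s_i$ changes utility by at most $\Lambda m\eta$. Thus, conditional on any regular draw, each deviation gains at most $O(\eta)$.

Fix a regular draw of bidder $i$, a unit $k$, and $h\in(0,2]$. Let $E$ be an event, determined by the rivals' draws, on which at most $m-k$ rival bids are at least $h$. We claim that
$$s_{ik}\;\mathbb P\big(E\cap\{Q_i<k\}\mid t_i,s_i\big)\le\Lambda mh+O(\eta).\tag{A.4}$$
Let the bidder replace $b_{il}$ by $\max\{b_{il},h\}$ for every $l\le k$. By (2.1), her quantity never falls, and it is at least $k$ on $E$. The value of her units thus rises by at least $s_{ik}$ on $E\cap\{Q_i<k\}$. By (2.2), each retained unit costs at most $h$ more. A newly won unit must have had its bid raised to $h$, so it costs at most $h$. Her payment therefore rises by at most $mh$. By (A.1), her utility gain is at least $s_{ik}\mathbf 1_{E\cap\{Q_i<k\}}-\Lambda mh$. Taking expectations proves (A.4).

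**Step 2.** We show that, for small $z$,
$$\mathbb P(b_{1m}\ge a/2\mid 1\text{ is }F)\ge\tfrac12 .\tag{A.5}$$

For $j\ne2$, let $R_j$ be the event that bidder 2's first bid precedes bidder $j$'s last bid. It depends only on these two bidders' draws and on the priority order. By (2.1), $R_j$ implies $Q_j<m$, and $Q_2\ge1$ implies every $R_j$.

Apply (A.4) to bidder $j$ with $k=m$ in three cases.

- If $j=1$ is $F$, take $h=2a$ and $E=\{2\text{ is }U\}\cap\mathcal Z$.
- If $j=1$ is $M$, take $h=2A$ and the same $E$.
- If $j\ge3$ is $M$, take $h=2A$, and let $E$ be the event that 1 is $F$, 2 is $U$, and all her other rivals are $Z$.

In each case, (A.3) puts all rival bids below $h$ on $E$. Also $\mathbb P(E)=w+O(\eta)$ and $h/s_{jm}\le2\kappa$. Since $2\Lambda m\kappa=\beta w^2/n$, independence gives
$$\mathbb P(R_j\mid t_j,s_j,\ 2\text{ is }U)\le\beta w/n+O(\eta).$$
If all of bidder 2's rivals are regular and none is $F$ or $M$, then $\mathcal Z$ occurs and bidder 1 is $L$, $H$, or $Z$. This has probability at most $3\beta w$. Hence
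$$\mathbb P(Q_2\ge1\mid 2\text{ is }U)\le4\beta w+O(\eta).$$
The surplus of $U$ is at most $a\mathbf 1_{\{Q_2\ge1\}}$. Her average utility is thus at most $4\Lambda\beta wa+O(\eta)=wa/8+O(\eta)$.

She could bid $(a/2,0,\dots,0)$ instead. This never gives negative surplus. It gives at least $a/2$ when bidder 1 is $F$, $b_{1m}<a/2$, and $\mathcal Z$ occurs. Therefore
$$\frac{wa}{2}\,\mathbb P(b_{1m}<a/2\mid1\text{ is }F)\le\frac{wa}8+O(\eta),$$
which implies (A.5).

**Step 3.** We obtain the floor on bids. For small $z$,
$$b_{jm}\ge a/2\ \text{ whenever }j\ge2\text{ is }M,\qquad b_{2,m-1}\ge a/2\ \text{ whenever 2 is }D.\tag{A.6}$$

Take such a draw of a bidder $j$, with $k=m$ in the first case and $k=m-1$ in the second. Then $s_{jk}\ge v$. Suppose that $b_{jk}<a/2$. Let $E$ be the event that bidder 1 is $F$ with $b_{1m}\ge a/2$, that bidder 2 is $U$ if $j\ne2$, and that all other rivals of $j$ are $Z$. By (A.5), $\mathbb P(E)\ge w/2-O(\eta)$.

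On $E$, all $m$ bids of bidder 1 precede $b_{jk}$, so $Q_j<k$. All rival bids are also below $2A$ on $E$. Thus (A.4) with $h=2A$ gives $\mathbb P(E)\le\beta w^2/n+O(\eta)\le w/64+O(\eta)$. This is a contradiction for small $z$, uniformly over the draws.

**Step 4.** We describe the incentives of $L$ and $H$.

For $J\in\{L,H\}$, let $X_J$ denote bidder 1's last bid conditional on her being $J$. By (A.3), $0\le X_J\le z+4\eta$, and all her bids are below $a/2$. Define
$$e_J=\frac{\mathbb E X_J}{c},\qquad q_J=\mathbb P(Q_1=m\mid1\text{ is }J,\ 2\text{ is }C,\ \mathcal Z),\qquad G(b)=\mathbb P(b_{21}\le b\mid2\text{ is }C).$$
Winning all units requires $b_{21}\le b_{1m}$. By independence,
$$q_J\le\mathbb E\,G(X_J).\tag{A.7}$$
Next apply (A.4) to the $U$ draws of bidder 2, with $k=1$, $h=2z$, and $E=\{1\text{ is }J\}\cap\mathcal Z$. The probability of $E$ is bounded away from zero, so
$$\mathbb P(Q_1=m\mid1\text{ is }J,\ 2\text{ is }U,\ \mathcal Z)=O(z).\tag{A.8}$$

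Fix a number $b\in[0,z+4\eta]$, and consider the deviation that bids $b+3\eta$ on every unit. Table 2 bounds bidder 1's surplus against regular rivals. Every entry holds up to an error $O(\eta)$.

**Table 2. Surplus of bidder 1 when she is $J\in\{L,H\}$**

| Rivals | Probability | Original surplus at most | Deviating surplus at least |
|---|---|---|---|
| Some rival is $M$ | $1-2w-2w\rho$ | $0$ | $0$ |
| 2 is $D$, and $\mathcal Z$ | $w$ | $x-X_J$ | $x-b$ |
| 2 is $U$, and $\mathcal Z$ | $w$ | $W_J-(m-1)X_J+mz\mathbf 1_{\{Q_1=m\}}$ | $W_J-(m-1)b$ |
| 2 is $C$, and $\mathcal Z$ | $w\rho$ | $W_J+z\mathbf 1_{\{Q_1=m\}}$ | $W_J+z\mathbf 1_{\{b_{21}\le b\}}-mb$ |
| 2 is $Z$, and $\mathcal Z$ | $w\rho$ | $W_J+z$ | $W_J+z-mb$ |

To check the upper bounds, note that her first $m-1$ units are worth $W_J+O(\eta)$ in total, and that each is worth more than $X_J$. By (A.6), she wins nothing against $M$ and at most one unit against $D$. Whenever $Q_1<m$, her last bid loses, so (2.2) makes each unit cost at least $X_J$. These facts give the first two rows, and the third row when $Q_1<m$. In the remaining cases we bound her payment below by zero. For the third row we also use $X_J\le z+4\eta$.

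To check the lower bounds, note that each unit costs at most $b+3\eta$ and is worth at least $z$. No unit can therefore contribute less than $-7\eta$. By (A.3), the flat bid exceeds every regular rival bid whose reference value is zero. She thus wins at least one unit against $D$ and at least $m-1$ against $U$ or $C$. She wins all units against $Z$, and also against $C$ when $b_{21}\le b$.

Both surplus entries in the second row are within $O(z)$ of $x$. Those in the last three rows are within $O(z)$ of $W_J$. Since $u$ is differentiable at $x$ and $W_J$, we may replace it by its tangent lines at these points, with a uniform error $o(z)$. Now average the incentive constraint over the $J$ draws, use (A.8), cancel the common terms, and divide by $wu'(W_J)$. We obtain
$$\rho z\,q_J-\theta_J\,\mathbb EX_J\ \ge\ \rho z\,G(b)-(\theta_J+2m\rho)\,b-o(z).$$
Since $\rho z=\theta c$, this says that, uniformly over $b\in[0,z+4\eta]$,
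$$\theta q_J-\theta_Je_J\ \ge\ \theta G(b)-(\theta_J+2m\rho)\frac bc-o(1).\tag{A.9}$$

**Step 5.** We show that the last bids of $L$ and $H$ nearly coincide.

First take $J=H$ and $b=0$ in (A.9). This gives $\theta_He_H\le\theta+o(1)$, or
$$1-e_H\ge\Delta/\theta_H-o(1).\tag{A.10}$$
Next take $J=L$ and $b=c+2\eta$. Here $G(b)=1$ by (A.3), so
$$q_L\ge(\Delta-2m\rho)/\theta-o(1).\tag{A.11}$$

For small $z$, the reference type $H$ exceeds the reference type $L$ by at least $2\eta$ in every coordinate. The actual type in any $H$ draw is therefore at least the actual type in any $L$ draw. By monotonicity, every value of $X_L$ is at most every value of $X_H$. In particular,
$$X_L\le c\,e_H\qquad\text{and}\qquad e_L\le e_H .\tag{A.12}$$

Average (A.9) for $J=L$ over $b$ distributed as $X_H$, and for $J=H$ over $b$ distributed as $X_L$. By (A.7),
$$\begin{aligned}\theta q_L-\theta_Le_L&\ge\theta q_H-(\theta_L+2m\rho)e_H-o(1),\\ \theta q_H-\theta_He_H&\ge\theta q_L-(\theta_H+2m\rho)e_L-o(1).\end{aligned}$$
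Adding gives $2\Delta(e_H-e_L)\le2m\rho(e_L+e_H)+o(1)$. By (A.10) and (A.12), $e_L\le e_H\le1$ for small $z$. Hence
$$e_H-e_L\le2m\rho/\Delta+o(1).\tag{A.13}$$

**Step 6.** The weak rival's incentives now give a contradiction.

Put $g=c(1-e_H)$. By (A.10), $g>3\eta$ for small $z$. Let $C$ deviate to $(ce_H+3\eta,0,\dots,0)$. Her surplus is never negative. By (A.12), it is at least $g-3\eta$ when bidder 1 is $L$ and $\mathcal Z$ occurs. The deviation thus yields expected utility at least $w\beta\,u_2(g)-O(\eta)$.

Her original surplus is at most $c\mathbf 1_{\{Q_2\ge1\}}$. We bound her average utility against regular rivals in four cases.

- *Some $j\ge3$ is $M$.* She wins nothing, by (A.6).
- *Bidder 1 is $M$ or $F$, and $\mathcal Z$ occurs.* Apply (A.4) to bidder 1 with $k=m$, $h=2c$, and $E=\{2\text{ is }C\}\cap\mathcal Z$. Since $s_{1m}\ge A$ and $\mathbb P(E)=w\rho+O(\eta)$, type $C$ wins with probability $O(z)$. This case contributes $O(z^2)$.
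- *Bidder 1 is $H$ or $Z$, and $\mathcal Z$ occurs.* This case contributes at most $2w\beta\rho\Lambda c$.
- *Bidder 1 is $L$, and $\mathcal Z$ occurs.* This case has probability $w\beta+O(\eta)$, and $C$ wins with conditional probability at most $1-q_L$. When she wins, bidder 1's last bid loses. By (2.2), her surplus is then at most $c-X_L=g+(ce_H-X_L)$. The last term is nonnegative by (A.12). Her conditional expected utility is therefore at most $(1-q_L)u_2(g)+\Lambda c(e_H-e_L)$.

Comparing the sum with the deviation and dividing by $w\beta$ gives
$$q_L\,u_2(g)\le\Lambda c\,(e_H-e_L+2\rho)+O(z^2).$$
Since $u_2(g)\ge g$, it follows that
$$q_L(1-e_H)\le\Lambda(e_H-e_L+2\rho)+o(1).$$
Substituting (A.10), (A.11), and (A.13) and letting $z\to0$ contradicts (A.2). ∎

*Proof of Theorem 1.* For each choice of $\varepsilon$, $v$, and $(\nu_i)$, fix a reference prior $\mu^z$ for which Proposition 2 holds. Assign it any radius $\delta\in(0,z^2]$. Let $\mathcal N$ be the union of the sets $\{\mu\in\mathcal P:d(\mu,\mu^z)<\delta\}$ over all these choices. This set is weakly open, and Proposition 2 gives the required nonexistence at each of its members.

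It remains to prove density. Take $\mu\in\mathcal P$ and $\varepsilon\in(0,1/5)$. Since each $\mu_i$ has a density, there is $v>0$ with $\mu_i(t_m<v)<\varepsilon$ for all $i$. Let $\nu_i$ be $\mu_i$ conditioned on $\{t_m\ge v\}$, and take the corresponding $\mu^z$ and $\delta$. Spread each atom in Table 1 uniformly over the points of $T_m$ within distance $\delta/2$ of it. These sets have positive volume because $T_m$ is convex with nonempty interior.

The resulting prior belongs to $\mathcal P$ and is within Prokhorov distance $\delta/2$ of $\mu^z$. It therefore belongs to $\mathcal N$. In total variation, it is within $4\varepsilon$ of $(\nu_i)$ and hence within $5\varepsilon$ of $\mu$. ∎

### A.2. Proof of Theorem 2

The radii in the preceding proof were arbitrary. We now choose them so that overbidding is controlled automatically. The argument is a quantitative form of Lemma 2 of HSX.

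Fix one of the reference priors $\mu^z$, with $\eta=z^2<1$. Each of its marginals has an atom of mass at least $\zeta=\varepsilon\beta\rho$ at zero. Choose $\delta>0$ such that
$$\delta\le\min\{\eta/2,\zeta/2\},\qquad 3n\delta/\eta\le\eta\,(\zeta/2)^{n-1}.\tag{A.14}$$
Suppose that $d(\mu,\mu^z)<\delta$, and let $\sigma$ be a $\delta$-equilibrium of the discriminatory auction under $\mu$. By Strassen's theorem, each bidder's first value is at most $\eta/2$ with probability at least $\zeta-\delta\ge\zeta/2$.

Call a winning bid *excessive* if it exceeds its marginal value by more than $\eta/2$. By Lemma 1, capping never lowers a bidder's surplus and leaves it in $[0,m]$. If she has an excessive winning bid, capping raises her surplus by more than $\eta/2$. By (A.1) and the monotonicity of $u_i$, it then raises her utility by at least $\eta/2$. A type that can gain at most $\delta$ therefore has an excessive winning bid with probability at most $2\delta/\eta$. Hence the probability that some bidder has one is at most $n(\delta+2\delta/\eta)\le3n\delta/\eta$.

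Let $\pi_i$ be the probability that $\sigma_{ik}(t_i)>t_{ik}+\eta$ for some $k$. Suppose that this happens while every rival's first value is at most $\eta/2$. Either that bid wins, or some rival wins with a bid above $\eta$. In both cases there is an excessive winning bid. By independence,
$$\pi_i\,(\zeta/2)^{n-1}\le3n\delta/\eta ,$$
so $\pi_i\le\eta$ by (A.14). Thus $\sigma$ is an $\eta$-equilibrium that overbids by at most $\eta$. By Proposition 2, bidder 1's last bid is not monotone. Using these radii to define $\mathcal N$ proves the theorem. ∎

## Appendix B

### B.1. Finite bid grids

Suppose that bids must lie in a finite set $\Gamma\subset[0,1]$ containing $0$ and $1$. Its *mesh* is the largest gap between adjacent points. Following HSX, call a grid equilibrium *nontrivial* if, almost surely, no bid exceeds its marginal value rounded up to $\Gamma$. Their uniform-price results pair each prior with a particular grid. Here one prior works for all sufficiently fine grids.

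**Corollary 2.** *Let $\mathcal N$ be as in Theorem 2, and let $\mu\in\mathcal N$. There is $h_0>0$ such that, on every grid of mesh below $h_0$, the discriminatory auction has no monotone equilibrium and no uniform-price auction has a nontrivial monotone equilibrium.*

*Proof.* We use the rounding argument of HSX (Appendix B.3). Take an equilibrium on a grid of mesh $h$. Given any deviation in $B_m$, cap it at the marginal values and then round it up to $\Gamma$.

By Lemma 1, capping does not lower surplus. Rounding up does not lower quantity, and it raises the price of each retained unit by at most $h$. Each additional unit costs at most its value plus $h$. The grid deviation therefore loses at most $mh$ in surplus relative to the capped deviation.

By (A.1), the grid equilibrium is a $\Lambda mh$-equilibrium of the auction with continuous bids. If it is nontrivial, it also overbids by at most $h$. For small $h$, Theorems 1 and 2 give the result. ∎
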